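# On the number of simultaneously valid comparisons between mixed parameters in small area estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous prediction intervals are used to decide which small areas differ from one another. We ask how many of the pairwise comparisons among $D$ areas can be reported, by any method, with a guarantee that all of them are correct. For exchangeable area means and identically distributed log-concave errors, any set of comparisons can be replaced by a staircase in the order of the estimates, with the same size and no greater probability of error. Under the Gaussian Fay–Herriot and nested error models, with bounded regression means and finitely many sampling variances, the largest attainable number is $D^{\kappa+o(1)}$. Here $\kappa=2\gamma$ if $\gamma\ge 1/2$ and $\kappa=4\gamma(1-\gamma)$ if $\gamma<1/2$, where $\gamma$ is the largest reliability, assumed to be shared by a fixed proportion of the areas. With equal sampling variances, the usual max-type prediction intervals miss this number by a power of $D$ for every $\gamma$, and so does Tukey's method when $\gamma<1/2$. We construct intervals which attain the exponent and which, for normal errors with known variances, have finite-sample joint coverage whatever the area means are.

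## 1 Introduction

Small area estimates are mostly read comparatively: a statistical office wants to know which counties are poorer than which. Reluga et al. (2023) pointed out that area-wise intervals do not support such statements, and developed simultaneous prediction intervals (SPIs) for mixed parameters from a max-type statistic. In their study of household income in Galicia, two counties are declared different when their intervals are disjoint. The existence of such pairs is taken as evidence that the intervals are short enough to be useful. This suggests a question which precedes the choice of a method. Of the $D(D-1)/2$ comparisons between $D$ areas, how many can be asserted at once, with a prescribed probability that none is wrong?

We answer this question for the Gaussian Fay–Herriot and nested error models with bounded regression means. Suppose for the moment that the sampling variances are equal, and let $\gamma$ be the reliability, that is, the weight of the direct estimate in the best predictor. The answer is $D^{\kappa(\gamma)+o(1)}$, where

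$$
\kappa(\gamma)=\begin{cases}2\gamma, & \gamma\ge 1/2,\\ 4\gamma(1-\gamma), & \gamma<1/2.\end{cases}\tag{1}
$$

Above $\gamma=1/2$ the exponent is attained by comparing two large groups of areas. Below it, the exponent is attained by comparing a single extreme area with many others. Max-type SPIs, although shorter than the direct intervals, separate only $D^{4-2/\gamma+o(1)}$ pairs for $\gamma>1/2$ and asymptotically none for $\gamma<1/2$. We give two constructions which attain (1). The first changes the critical values of the SPI according to the ranks of the predictors. The second needs no model for the random effects in order to be valid. Thus even exact knowledge of the Gaussian linking model does not improve the exponent.

Our aim differs from that of Klein et al. (2020), Rising (2021), Al Mohamad et al. (2022) and Mogstad et al. (2024), who turn simultaneous intervals or pairwise tests into confidence sets for ranks, and from that of Lee and Ren (2026), who treat the prediction of orderings. We bound what any procedure can achieve, and improve on the pairwise procedures of Tukey (1953) and Holm (1979) by a power of $D$ when $\gamma<1/2$. Hall and Miller (2010) study when the leading ranks are estimated correctly, and Gu and Koenker (2023) study the selection of a top group. The closest formulation is that of Barrientos et al. (2023), who seek ordering statements with many comparisons and high posterior probability. They search a restricted family, since the family of all statements is too large. Our first result shows that, when the errors are identically distributed and log-concave and the means are exchangeable, nothing is lost by searching over staircases. It extends the result of Fishburn and Trotter (1992) that semiorders maximise the number of linear extensions for a given number of comparable pairs, which corresponds to data carrying no information. To our knowledge, neither the exponent (1) nor a procedure attaining it for $\gamma<1/2$ was known.

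Section 2 introduces the model. Section 3 describes the form of an optimal set of comparisons, and Section 4 determines its size. Section 5 examines existing procedures and presents the two constructions. Section 6 contains conclusions. All proofs are in the Appendix.

## 2 Linear mixed model and reports of comparisons

Consider the model

$$
y_d=\mu_d+e_d,\qquad \mu_d=x_d^t\beta+u_d,\qquad d=1,\dots,D,\tag{2}
$$

with independent $u_d\sim N(0,\sigma_u^2)$ and $e_d\sim N(0,\sigma_d^2)$. With known $\sigma_d^2$ this is the model of Fay and Herriot (1979). It also describes the sample means under the nested error regression model (NERM) of Battese et al. (1988), with $\sigma_d^2=\sigma_e^2/n_d$ and $x_d$ the sample mean of the covariates. The within-area contrasts of the NERM are independent of all $y_d$ and $\mu_d$, so they serve only to estimate the parameters.

We let $D\to\infty$ under conditions R.1 and R.2 of Appendix A.1. They require that the $x_d^t\beta$ be bounded, that the $\sigma_d^2$ take finitely many values, and that the smallest value $\sigma^2$ be shared by a fixed proportion of the areas. Put

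$$
\gamma=\frac{\sigma_u^2}{\sigma_u^2+\sigma^2},\qquad R=\sqrt{2\log D},\qquad H_D=\sum_{k=1}^D\frac1k,\qquad \bar\Phi=1-\Phi .
$$

We call the model *balanced* if $\sigma_d=\sigma$ for all $d$. The best predictor is then $\tilde\mu_d=x_d^t\beta+\gamma(y_d-x_d^t\beta)$, with mean squared error $g_1=(1-\gamma)\sigma_u^2$. Substituting estimated parameters gives the empirical predictor (EBLUP) $\hat\mu_d$ and the estimate $\hat g_1$.

A *report* is a set $E$ of ordered pairs of distinct areas which never contains both $(i,j)$ and $(j,i)$. It is *correct* if $\mu_i>\mu_j$ for every $(i,j)\in E$. A *procedure* chooses a report from the data. It may be randomised, and in our upper bounds it may use the true values of $\beta$ and of the variances. A family of intervals yields the report of all $(i,j)$ such that interval $i$ lies strictly above interval $j$. This report is correct whenever all the intervals cover.

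Our object of interest is

$$
N_D(\alpha)=\max\{N:\ P(E\text{ is correct and }|E|\ge N)\ge 1-\alpha\ \text{ for some procedure }E\},
$$

where $\alpha\in(0,1)$ is fixed and $P$ refers to model (2).

## 3 The form of an optimal report

Number the areas in decreasing order of some score. We call a report a *staircase* if all its pairs $(i,j)$ have $i<j$ and if, together with $(i,j)$, it contains every $(i',j')$ with $i'\le i$ and $j'\ge j$. These are the reports which can be displayed by listing the areas in order and underlining the runs that are not distinguished.

**Proposition 1.**

*(a) Let $y_d=\mu_d+e_d$, where the $e_d$ are i.i.d. with a log-concave density and independent of $\mu=(\mu_1,\dots,\mu_D)$. For every procedure $E$ there is a procedure $E^*$ such that $|E^*|=|E|$, the report $E^*$ is a staircase in the order of the $y_d$, and*

$$
P(E^*\text{ is correct}\mid y)\ \ge\ P(E\text{ is correct}\mid y)\tag{3}
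$$

*for every exchangeable distribution of $\mu$. If $E$ is non-randomised and equivariant under relabelling of the areas, then also $P_\mu(E^*\text{ is correct})\ge P_\mu(E\text{ is correct})$ for every fixed $\mu$.*

*(b) In the balanced model (2) with arbitrary covariates, (3) holds for some $E^*$ with $|E^*|=|E|$ which is a staircase in the order of the $\tilde\mu_d$.*

The proof combines the shifting operation of extremal set theory (Frankl, 1987) with the transposition argument used for selection rules by Bahadur and Goodman (1952) and Eaton (1967).

The simplest staircase is the *two-tier report* $T(a,b)$, which states that each of the first $a$ areas exceeds each of the last $b$. If a staircase places area $a$ above exactly $b_a\ge1$ areas, then it contains $T(a,b_a)$. Since $\sum_a b_a\le H_D\max_a ab_a$, we obtain the following.

**Corollary 1.** *Under either part of Proposition 1, every non-empty report $E$ can be replaced by a two-tier report $T(a,b)$, chosen from the data, such that $ab\ge |E|/H_D$ and the conditional probability of being correct does not decrease.*

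## 4 The number of valid comparisons

Corollary 1 reduces an optimisation over all partial orders to one over two integers. The following heuristic explains the outcome.

Write $\gamma=\sin^2\psi$ with $0<\psi<\pi/2$. The $D^{\sin^2 s}$ areas with the largest predictors have standardised predictors above about $R\cos s$. Their worst standardised prediction error is about $R\sin s$. The smallest true mean in this tier is therefore about $\sigma_uR\sin(\psi-s)$. Hence an upper tier and a lower tier with angles $s$ and $t$ are separated when $s+t<2\psi$, and they yield $D^{\sin^2s+\sin^2t}$ comparisons.

The resulting maximum can be computed exactly:

$$
\max\{\sin^2s+\sin^2t:\ s,t\in[0,\pi/2],\ s+t\le2\psi\}=\kappa(\gamma).\tag{4}
$$

Indeed, by monotonicity we may take $s+t=2\psi$, and then the objective equals $1-(1-2\gamma)\cos(s-t)$. For $\gamma\ge1/2$ it is largest at $s=t=\psi$. For $\gamma<1/2$ it is largest at $s=0$, $t=2\psi$.

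**Proposition 2.** *Suppose that R.1 and R.2 hold. For every $\epsilon>0$ and every sequence of procedures,*

$$
P\big(E\text{ is correct and }|E|\ge D^{\kappa(\gamma)+\epsilon}\big)\to0 .
$$

*Moreover, $\log N_D(\alpha)/\log D\to\kappa(\gamma)$ for every $\alpha\in(0,1)$.*

The exponent does not depend on $\alpha$. The next term of the expansion shows that the level matters much more on one side of $\gamma=1/2$ than on the other.

**Proposition 3.** *Suppose that the model is balanced and has only an intercept. Write $\kappa=\kappa(\gamma)$.*

*(a) If $\gamma\ge1/2$, then $\log N_D(\alpha)=\kappa\log D+O(\log\log D)$.*

*(b) If $\gamma<1/2$, then*

$$
\log N_D(\alpha)=\kappa\log D-\Phi^{-1}(1-\alpha)\sqrt{2\kappa(1-\kappa)\log D}+o\big(\sqrt{\log D}\big).
$$

*This expansion is attained by a report in which every comparison involves the area with the largest estimate.*

The normal quantile in (b) comes from the prediction error of that single area, on which the whole report depends.

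## 5 Simultaneous intervals and the comparisons they support

### 5.1 Max-type and direct procedures

**Proposition 4.** *Suppose that the model is balanced and R.1 holds. Let $w_D$ be a possibly random threshold.*

*(a) Assume R.3 (root-$D$ consistent estimators) and $w_D/(2R\sqrt{g_1})\to1$ in probability. The number of pairs with $\hat\mu_i-\hat\mu_j>w_D$ is $D^{4-2/\gamma+o_P(1)}$ if $\gamma>1/2$, and at most $D^{o_P(1)}$ if $\gamma=1/2$. If $\gamma<1/2$, it is zero with probability tending to one.*

*(b) If $w_D/(2R\sigma)\to1$ in probability, the number of pairs with $y_i-y_j>w_D$ is $D^{2\gamma+o_P(1)}$.*

Part (a) applies to the SPI $\hat\mu_d\pm c\sqrt{\hat g_1}$ whenever $c/R\to1$ in probability. This holds for the Bonferroni critical value. Since $\max_d|\hat\mu_d-\mu_d|/(R\sqrt{\hat g_1})\to1$ in probability, it also holds for the quantile of any bootstrap which is consistent in the sense of Proposition 1 of Reluga et al. (2023).

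Part (b) applies to direct Bonferroni intervals and to Tukey's range test. It also applies to Holm's procedure for the $D(D-1)$ one-sided hypotheses, because at most half of them can be rejected.

Gelman and Tuerlinckx (2000) observed that comparisons based on shrinkage are more conservative than classical ones. Propositions 2 and 4 quantify this loss and show that it is not required for validity. Table 1 gives some values. The reliabilities $5/7$ and $5/6$ occur in the simulations of Reluga et al. (2023). With their variance estimates for Galicia, a county has reliability below $1/2$ when $n_d\le38$.

| $\gamma$ | $1/5$ | $1/3$ | $3/5$ | $5/7$ | $5/6$ |
|---|---|---|---|---|---|
| Max-type SPI | no pairs | no pairs | 0.67 | 1.20 | 1.60 |
| Tukey, Holm | 0.40 | 0.67 | 1.20 | 1.43 | 1.67 |
| Optimum $\kappa(\gamma)$ | 0.64 | 0.89 | 1.20 | 1.43 | 1.67 |

*Table 1: Limiting exponent of the number of reported comparisons in the balanced model.*

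### 5.2 Rank-weighted SPI

A common critical value spends almost all of the error probability on central areas, which take part in few comparisons. Under the model we may allocate it after seeing the ranks, since selection on the data does not change the conditional law of $\mu$ (Dawid, 1994). Let $k_d$ be the rank of $\hat\mu_d$, counted from the nearer end of the list, and put

$$
\mathcal I_d^{RW}=\Big\{\hat\mu_d\pm c_d\sqrt{\hat g_1}\Big\},\qquad c_d=\bar\Phi^{-1}\Big(\frac{\alpha}{4H_Dk_d}\Big).
$$

**Proposition 5.** *Suppose that the model is balanced and that R.1 and R.3 hold. Then $P(\mu_d\in\mathcal I_d^{RW}\ \forall d)\ge1-\alpha-o(1)$ and $\max_dc_d/R\to1$. For every $\epsilon>0$, at least $D^{\kappa(\gamma)-\epsilon}$ pairs of these intervals are disjoint with probability tending to one.*

Thus the optimal exponent is attained by intervals which, to first order, are no wider than the max-type SPI.

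### 5.3 Intervals without a linking model

If $\mu$ is fixed and arbitrary, weights based on the observed ranks are no longer justified. Weights based on the ranks of the true means are justified, and these ranks can be bounded from the data.

Consider a group of $n$ areas with a common known sampling variance $\sigma^2$. Let $K(s)$ be the number of them with $y_d\ge s$, and put $\lambda=8\log(3/\alpha)$. For a candidate value $m$ define

$$
\hat r(m)=\min\Big[n,\ \inf_{x\ge0}\frac{\max\{4K(m+\sigma x),\lambda\}}{\bar\Phi(x)}\Big],\qquad c(m)=\bar\Phi^{-1}\Big\{\frac{\alpha}{4H_n\hat r(m)}\Big\}.
$$

Let $\mathcal I_d^{F}$ be the smallest closed interval containing $\{m:|y_d-m|\le\sigma c(m)\}$. If there are $J$ distinct sampling variances, apply this construction to each of the $J$ groups with $\alpha/J$ in place of $\alpha$.

The bound $\hat r(m)$ on the number of means above $m$ is a uniform version of the device of Schweder and Spjøtvoll (1982) for counting true null hypotheses. Acceptance regions which are narrower for the largest means were used by Zrnic and Fithian (2024) for inference on winners.

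**Proposition 6.** *Let the $e_d\sim N(0,\sigma_d^2)$ be independent, with known variances.*

*(a) For every $D$ and every fixed $\mu\in\mathbb R^D$, we have $P_\mu(\mu_d\in\mathcal I_d^F\ \forall d)\ge1-\alpha$.*

*(b) Under model (2) with R.1 and R.2, for every $\epsilon>0$, at least $D^{\kappa(\gamma)-\epsilon}$ pairs of these intervals are disjoint with probability tending to one.*

The construction uses neither the covariates nor an estimate of $\sigma_u^2$. By (a), its comparisons are valid conditionally on the random effects, whatever their distribution. By (b) and Proposition 2, no procedure which knows the Gaussian model and its parameters has a better exponent.

**Remark 1.** Under the NERM, $\sigma$ is unknown. Suppose that $[\sigma_-,\sigma_+]$ covers it with probability $1-\alpha'$, as does the chi-square interval from the within-area residuals. Use $\sigma_-$ in $\hat r$ and $\sigma_+$ in $\mathcal I_d^F$. When $\sigma$ is covered, this can only enlarge the intervals, so (a) holds with $\alpha+\alpha'$ in place of $\alpha$. If both endpoints are consistent, the bounds in the proof of (b) change by $o_P(1)$ in the exponent, so (b) holds as well.

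## 6 Conclusions

Under Gaussian small area models satisfying R.1 and R.2, the number of comparisons which can be made with joint confidence grows as an explicit power of $D$. The power changes form at reliability one half. Width alone is a poor guide to this number: in the balanced model, max-type SPIs are shorter than direct intervals and yet separate far fewer pairs. Allocating the error probability by rank restores the optimal exponent, with or without a model for the random effects.

The results on the number of comparisons are asymptotic, and their remainder terms decrease slowly. We have not tuned the constants of the two constructions or studied them by simulation, and we do not claim that they improve on existing methods for a few dozen areas. The $O(\log\log D)$ term in Proposition 3(a) remains to be determined, as does the exact form of an optimal report under unequal variances.

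## A Appendix

### A.1 Regularity conditions and notation

**R.1** The variance $\sigma_u^2>0$ is fixed, and $|x_d^t\beta|\le C$ for a constant $C$.

**R.2** The $\sigma_d^2$ take values in a fixed finite set of positive numbers. Its smallest element $\sigma^2$ is the variance of at least $\pi_0D$ areas, for a constant $\pi_0>0$.

**R.3** (Needed only for the EBLUP.) The errors $\hat\sigma_u^2-\sigma_u^2$, $\hat\sigma^2-\sigma^2$ and $\max_d|x_d^t(\hat\beta-\beta)|$ are $O_P(D^{-1/2})$.

Write $\ell=\log D$, so that $R^2=2\ell$. For $x>0$ we use

$$
\frac{e^{-x^2/2}}{3(1+x)}\le\bar\Phi(x)\le e^{-x^2/2}\min(1,1/x).\tag{5}
$$

Among $D$ independent standard normal variables, the number exceeding $qR$ is $D^{1-q^2+o_P(1)}$ for fixed $0\le q<1$, by (5) and Chebyshev's inequality. Their maximum is $R+o_P(1)$, and it is below $R$ with probability tending to one.

In Appendices A.3–A.6 we work in the balanced model and rescale so that $\sigma_u=1$. With $\xi_d=x_d^t\beta$ and $X_d=\sqrt\gamma\,(y_d-\xi_d)$,

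$$
\tilde\mu_d=\xi_d+X_d\sin\psi,\qquad \mu_d=\tilde\mu_d+\varepsilon_d\cos\psi .\tag{6}
$$

The $X_d$ and $\varepsilon_d$ are independent standard normal variables, and the $\varepsilon_d$ are independent of the data. The subscript $[k]$ denotes the area with the $k$th largest $\tilde\mu_d$, and $X_{(k)}$ is the $k$th largest $X_d$. The $\varepsilon_{[k]}$ are again i.i.d. and independent of the data.

### A.2 Proof of Proposition 1

Fix the data and any randomisation, and number the areas in decreasing order of $y_d$ in (a) and of $\tilde\mu_d$ in (b). The conditional law of $\mu$ has a density $p$ with respect to a permutation-invariant measure $\nu$. In (a), $\nu$ is the law of $\mu$ and $p(v)\propto\prod_df(y_d-v_d)$, where $f$ is the error density. In (b), $\nu$ is Lebesgue measure and $p(v)\propto\prod_d\exp\{-(v_d-\tilde\mu_d)^2/(2g_1)\}$.

Fix $i<j$, and let $v'$ be $v$ with coordinates $i$ and $j$ exchanged. In both cases log-concavity gives

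$$
p(v)\ge p(v')\quad\text{whenever }v_i>v_j.\tag{7}
$$

Define the shift $E'$ of a report $E$ as follows, where $k\notin\{i,j\}$.

- $(i,k)\in E'$ if at least one of $(i,k),(j,k)$ is in $E$, and $(j,k)\in E'$ if both are.
- $(k,j)\in E'$ if at least one of $(k,i),(k,j)$ is in $E$, and $(k,i)\in E'$ if both are.
- The pair $(j,i)$, if present, is replaced by $(i,j)$. All other pairs are unchanged.

Then $E'$ is a report and $|E'|=|E|$. For $v_i\ge v_j$ we make two claims.

First, if $E$ is correct at $v$ or at $v'$, then $E'$ is correct at $v$. Indeed, an area which $E$ places below at least one of $i,j$ has value less than $v_i$, and an area placed below both has value less than $v_j$. An area placed above at least one of them has value greater than $v_j$, and an area placed above both has value greater than $v_i$. Finally, if $E$ compares $i$ with $j$, then $v_i\ne v_j$, so $(i,j)$ is correct at $v$.

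Second, if $E$ is correct at both $v$ and $v'$, then so is $E'$. In this case $E$ does not compare $i$ with $j$. Every area placed below either of them has value less than $v_j$, and every area placed above either has value greater than $v_i$.

Let $\Delta(v)$ be the indicator that $E'$ is correct at $v$, minus the same indicator for $E$. The two claims give $\Delta(v)\ge0$ and $\Delta(v)+\Delta(v')\ge0$ for $v_i\ge v_j$. By (7) and the invariance of $\nu$,

$$
\int\Delta p\,d\nu\ \ge\int_{v_i>v_j}\{\Delta(v)p(v)+\Delta(v')p(v')\}\,d\nu\ \ge\int_{v_i>v_j}\{\Delta(v)+\Delta(v')\}p(v')\,d\nu\ \ge0 .
$$

So a shift never lowers the conditional probability of being correct.

A shift which changes the report strictly increases $\sum_{(k,l)\in E}(l-k)$. Apply repeatedly the lexicographically first shift which changes the report. After finitely many steps we reach a report $E^*$ which is fixed by all shifts. It contains no $(j,i)$ with $i<j$. If it contains $(i,j)$, it contains $(i',j)$ for $i'<i$ and $(i,j')$ for $j'>j$. Hence it is a staircase, and (3) holds. In (a), the construction does not involve the law of $\mu$.

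If $E$ is equivariant, so is $E^*$, outside the null set of ties. The probabilities that they are correct are then invariant under permutations of $\mu$. Applying (3) to the uniform distribution on the permutations of a fixed $\mu$ proves the last assertion of (a). ∎

### A.3 Proof of Proposition 2

For $1\le a\le D$ define $s(a)\in[0,\pi/2)$ by $D^{\sin^2s(a)}=\max\{1,a/(4\ell^2)\}$.

**Lemma 1.** *In the balanced model under R.1, there are events $\Omega_D$ with $P(\Omega_D)\to1$ on which $\max_d|X_d|\le R$ and, for all $4\ell^2\le a\le D$,*

$$
\min_{k\le a}\mu_{[k]}\le C+R\sin\{\psi-s(a)\},\qquad \max_{k>D-a}\mu_{[k]}\ge-C-R\sin\{\psi-s(a)\}.
$$

*Proof.* Let $h\in[\ell^2,D/2]$ be a power of two. By Markov's inequality and (5),

$$
P\Big\{X_{(h)}>\sqrt{2\log(D\ell^2/h)}\Big\}\le\ell^{-2}.
$$

By independence and (5),

$$
P\Big\{\min_{h\le k<2h}\varepsilon_{[k]}>-\sqrt{2\log(h/\ell^2)}\Big\}\le\exp\Big\{-\frac{\ell^2}{3(1+R)}\Big\}.
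$$

There are $O(\ell)$ values of $h$, so with probability tending to one none of these events occurs.

Given $a\ge4\ell^2$, choose $h$ with $a/4<h\le a/2$. Then $X_{(h)}\le R\cos s(a)$, and $\varepsilon_{[k]}\le-R\sin s(a)$ for some $k\in[h,2h)$. Since $\tilde\mu_{[k]}\le C+X_{(h)}\sin\psi$, the first inequality follows from (6). The second is symmetric. ∎

We first reduce to the balanced model. An observation with variance $\sigma_d^2>\sigma^2$ can be generated by adding independent noise to one with variance $\sigma^2$. Every procedure is therefore a randomised procedure in the balanced model. This also covers the within-area contrasts of the NERM, which can be simulated when the parameters are known.

By Corollary 1, it suffices to bound $ab$ over all correct two-tier reports $T(a,b)$. Put $s=s(a)$ and $t=s(b)$, so that

$$
ab\le16\ell^4D^{\sin^2s+\sin^2t}.\tag{8}
$$

If $a<4\ell^2$, then $s=0$, and on $\Omega_D$ we have $\mu_{[1]}\le C+R\sin\psi+|\varepsilon_{[1]}|$. The symmetric bound holds if $b<4\ell^2$. Combining these bounds with Lemma 1, every correct $T(a,b)$ satisfies on $\Omega_D$

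$$
2\sin\Big(\psi-\frac{s+t}2\Big)\cos\frac{s-t}2=\sin(\psi-s)+\sin(\psi-t)\ge-\frac{2C+|\varepsilon_{[1]}|+|\varepsilon_{[D]}|}{R}.\tag{9}
$$

The cosine is at least $1/\sqrt2$, and the argument of the sine on the left lies in $(-\pi/2,\pi/2)$. Hence $s+t\le2\psi+O_P(1/R)$, uniformly over the correct two-tier reports. By (4), (8) and the continuity of $\kappa$, all of them have $ab\le D^{\kappa(\gamma)+o_P(1)}$. This proves the first assertion and the upper bound on $N_D(\alpha)$.

The lower bound follows from Proposition 6 applied with level $\alpha/2$. Its proof does not use Proposition 2. ∎

### A.4 Proof of Proposition 3

We may take the intercept to be zero, so that $C=0$. If $a,b\ge4\ell^2$, the right side of (9) can then be replaced by zero. Thus on $\Omega_D$,

$$
T(a,b)\text{ correct and }a,b\ge4\ell^2\quad\Longrightarrow\quad s+t\le2\psi.\tag{10}
$$

*Part (a).* Consider a correct $T(a,b)$ on $\Omega_D$. If $a,b\ge4\ell^2$, then $ab\le16\ell^4D^{2\gamma}$ by (4), (8) and (10). Otherwise $ab\le4\ell^2D\le4\ell^2D^{2\gamma}$. Corollary 1 gives $N_D(\alpha)\le16\ell^4H_DD^{2\gamma}$ for large $D$.

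Conversely, report $(i,j)$ whenever $y_i>\sigma R$ and $y_j<-\sigma R$. This report is correct if $\max_d|e_d|\le\sigma R$, an event whose probability tends to one. The size of each tier is binomial with mean $D\bar\Phi(R\sqrt{1-\gamma})\ge D^\gamma/\{3(1+R)\}$. Hence $N_D(\alpha)\ge D^{2\gamma}/\{36(1+R)^2\}$ for large $D$.

*Part (b), upper bound.* Here $2\psi<\pi/2$ and $\kappa=\sin^22\psi$. Put $\omega=\sqrt{2\kappa(1-\kappa)}$. The derivative of $\sin^2t$ at $t=2\psi$ is $\sqrt2\,\omega$, so for fixed $z\in\mathbb R$,

$$
\ell\sin^2(2\psi+z/R)=\kappa\ell+z\omega\sqrt\ell+O(1).\tag{11}
$$

We show that, uniformly over procedures,

$$
P\big(E\text{ is correct and }\log|E|\ge\kappa\ell+z\omega\sqrt\ell\big)\le\bar\Phi(z)+o(1).\tag{12}
$$

Replace $E$ by the report $T(a,b)$ of Corollary 1. Suppose that $\log|E|\ge\kappa\ell+z\omega\sqrt\ell$, that $T(a,b)$ is correct and that $\Omega_D$ occurs. Assume first that $a\le b$, so $s\le t$. By (8),

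$$
\sin^2s+\sin^2t\ge\kappa+z\omega\ell^{-1/2}-O(\ell^{-1}\log\ell).\tag{13}
$$

In particular $t>0$ for large $D$, so Lemma 1 applies to the lower tier.

If $s>0$, then (10) applies. It gives $s\le\psi$ and shows that the left side of (13) is at most

$$
F(s)=\sin^2s+\sin^2(2\psi-s)=1-\cos2\psi\,\cos(2\psi-2s).
$$

The function $F$ is strictly decreasing on $[0,\psi]$, with $F(0)=\kappa$ and $F'(0)<0$. So (13) forces $s=O(\ell^{-1/2})$. Whether or not $s=0$, we thus have $\sin^2s=O(1/\ell)$. Then (11) and (13) give $t\ge2\psi+\{z-o(1)\}/R$.

Since $T(a,b)$ is correct, Lemma 1 now yields

$$
R\sin\psi+\varepsilon_{[1]}\cos\psi\ \ge\ \mu_{[1]}\ >\ R\sin(t-\psi)\ \ge\ R\sin\psi+\{z-o(1)\}\cos\psi .
$$

Hence $\varepsilon_{[1]}\ge z-o(1)$. If $a>b$, the same argument gives $-\varepsilon_{[D]}\ge z-o(1)$. The remainder terms are deterministic and do not depend on the procedure.

Which of the two cases occurs is determined by the data and the randomisation. Therefore $\varepsilon_{[1]}1\{a\le b\}-\varepsilon_{[D]}1\{a>b\}$ is standard normal, and (12) follows.

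*Part (b), lower bound.* Put $t=2\psi+z/R$. Report that area $[1]$ exceeds every other area with $X_d\le-R\cos t$. By (5) and (11), with probability tending to one this report has

$$
\log|E|\ge\kappa\ell+z\omega\sqrt\ell-O(\log\ell).
$$

By (6), an area with $X_d\le-R\cos t$ and $\mu_d\ge R\sin(t-\psi)$ must have $\varepsilon_d\ge R\sin t$. The expected number of such areas is at most

$$
D\,\bar\Phi(R\cos t)\,\bar\Phi(R\sin t)=O(R^{-2}).
$$

Moreover, $\mu_{[1]}=R\sin\psi+\varepsilon_{[1]}\cos\psi+o_P(1)$, and $R\sin(t-\psi)=R\sin\psi+z\cos\psi+o(1)$. The report is therefore correct with probability at least $\bar\Phi(z)-o(1)$.

Let $z$ approach $-\Phi^{-1}(1-\alpha)$, from above in (12) and from below in the lower bound. This proves (b). ∎

### A.5 Proof of Proposition 4

In both parts the rule can be written as $W_i-W_j>2R\{\tau+o_P(1)\}$, where $\max_d|W_d-X_d|=o_P(R)$. In (a), take $W_d=\hat\mu_d/\sqrt\gamma$ and $\tau^2=(1-\gamma)/\gamma$. In (b), take $W_d=\sqrt\gamma\,y_d$ and $\tau^2=1-\gamma$.

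Fix $0<\delta<\tau$. With probability tending to one, every reported pair has $X_i-X_j>2(\tau-\delta)R$. By (5), the expected number of pairs with this property is at most $D^{2-2(\tau-\delta)^2}$. If $\tau>1$ and $\delta$ is small, this bound tends to zero.

If $\tau+\delta<1$, then with probability tending to one every pair with $X_i>(\tau+\delta)R$ and $X_j<-(\tau+\delta)R$ is reported. There are $D^{2-2(\tau+\delta)^2+o_P(1)}$ such pairs.

Let $\delta\to0$. The exponent $2-2\tau^2$ equals $4-2/\gamma$ in (a) and $2\gamma$ in (b). ∎

### A.6 Proof of Proposition 5

The largest $k_d$ is $\lceil D/2\rceil$, so $\max_dc_d/R\to1$ by (5). By R.3, with probability tending to one,

$$
\max_d\Big\{|\hat\mu_d-\tilde\mu_d|+c_d\big|\sqrt{\hat g_1}-\sqrt{g_1}\big|\Big\}\le D^{-1/4}\sqrt{g_1}.
$$

On this event, $\mu_d\notin\mathcal I_d^{RW}$ implies $|\varepsilon_d|>c_d-D^{-1/4}$. The $c_d$ are functions of the data and are $O(R)$. Each value of $k_d$ occurs at most twice. Given the data, the probability that $|\varepsilon_d|>c_d-D^{-1/4}$ for some $d$ is therefore at most

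$$
\sum_d2\bar\Phi(c_d-D^{-1/4})=\{1+o(1)\}\sum_d\frac{\alpha}{2H_Dk_d}\le\alpha+o(1).
$$

Now fix $s,t\in[0,\pi/2)$ with $s+t<2\psi$. The $\lceil D^{\sin^2s}\rceil$ areas with the largest EBLUPs have $\hat\mu_d\ge R\{\sin\psi\cos s-o_P(1)\}$ and $c_d\le R\{\sin s+o(1)\}$. Their lower limits are thus at least $R\{\sin(\psi-s)-o_P(1)\}$.

Similarly, the $\lceil D^{\sin^2t}\rceil$ areas with the smallest EBLUPs have upper limits at most $-R\{\sin(\psi-t)-o_P(1)\}$. Since $\sin(\psi-s)+\sin(\psi-t)>0$, the two tiers are separated with probability tending to one. By (4), we can choose $s$ and $t$ so that $\sin^2s+\sin^2t>\kappa(\gamma)-\epsilon$. ∎

### A.7 Proof of Proposition 6

*Part (a).* By the union bound it suffices to treat one group of $n$ areas, and we rescale so that $\sigma=1$. Put

$$
r(m)=\#\{d:\mu_d\ge m\},\qquad \Lambda(s)=\mathbb E_\mu K(s)=\sum_d\bar\Phi(s-\mu_d).
$$

The function $\Lambda$ is continuous and decreases strictly from $n$ to $0$. For each integer $j\ge0$ with $2^j\lambda<n$, define $s_j$ by $\Lambda(s_j)=2^j\lambda$. Chernoff's bound gives

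$$
P_\mu\{K(s_j)\le\Lambda(s_j)/2\}\le e^{-2^j\lambda/8}=(\alpha/3)^{2^j}.
$$

These probabilities sum to at most $\alpha/2$. Suppose that none of the events occurs. If $\Lambda(s)>\lambda$, take the largest $j$ with $2^j\lambda\le\Lambda(s)$. Then $K(s)\ge K(s_j)>2^{j-1}\lambda>\Lambda(s)/4$. So $\Lambda(s)\le\max\{4K(s),\lambda\}$ for all $s$. Since $r(m)\bar\Phi(x)\le\Lambda(m+x)$, it follows that $r(m)\le\hat r(m)$ for all $m$.

The $k$th largest mean has $r(\mu_d)\ge k$, so $\sum_d1/r(\mu_d)\le H_n$. Hence, with probability at least $1-\alpha/2$,

$$
|e_d|\le\bar\Phi^{-1}\Big\{\frac{\alpha}{4H_nr(\mu_d)}\Big\}\quad\text{for all }d .
$$

On the intersection of the two events, $|y_d-\mu_d|\le c(\mu_d)$ for all $d$. This proves (a).

*Part (b).* We use only the group with the smallest variance, whose size is $n\ge\pi_0D$. Again take $\sigma=1$, and write $A=\sigma_u^2$ and $V=1+A$. The $y_d$ are independent $N(\xi_d,V)$ variables with bounded $\xi_d$. The function $c$ is non-increasing, and $\hat r\le n$ gives

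$$
\sup_mc(m)\le R\{1+o(1)\}.\tag{14}
$$

If $\gamma\ge1/2$, the claim follows from (14) and Proposition 4(b) applied to this group.

Let $\gamma<1/2$, that is, $A<1$. Put $q_0=A/\sqrt V$ and $\rho(q)=\sqrt{1-q^2/A}$. For fixed $q\in[0,q_0]$, take $m=qR$ and $x=qR/A$ in the definition of $\hat r$, so that $m+x=qRV/A$. We have $1-q^2V/A^2\ge0$, so Markov's inequality and (5) give

$$
\max\{4K(m+x),\lambda\}\le D^{1-q^2V/A^2+o_P(1)},\qquad 1/\bar\Phi(x)=D^{q^2/A^2+o(1)} .
$$

Therefore $\hat r(qR)\le D^{1-q^2/A+o_P(1)}$, and

$$
c(qR)\le R\{\rho(q)+o_P(1)\}.\tag{15}
$$

The function $q+\rho(q)$ increases strictly on $[0,q_0]$, from $1$ to $\sqrt V$. Fix a small $\delta>0$. Apply (15) on a sufficiently fine finite grid of $[0,q_0-\delta]$. Use the monotonicity of $c$ between the grid points, and (14) for $m\le0$. We obtain $\eta>0$ such that, with probability tending to one,

$$
m+c(m)\le(\sqrt V-\eta)R\quad\text{for all }m\le(q_0-\delta)R .
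$$

The largest observation in the group is $R\{\sqrt V+o_P(1)\}$. Its interval therefore has lower limit at least $(q_0-\delta)R$ with probability tending to one.

Next put $q_1=q_0-2\delta$ and $t_\delta=\rho(q_1)-q_1+\delta$. The function $m-c(m)$ is increasing. By (15), with probability tending to one it exceeds $-t_\delta R$ for all $m\ge q_1R$. Every area of the group with $y_d<-t_\delta R$ then has upper limit at most $q_1R$, so its interval lies strictly below that of the largest observation.

As $\delta\to0$, $t_\delta$ tends to $(1-A)/\sqrt V\in(0,\sqrt V)$. For small $\delta$ the number of such areas is $D^{1-t_\delta^2/V+o_P(1)}$. Finally,

$$
1-\frac{t_\delta^2}{V}\ \longrightarrow\ 1-\Big(\frac{1-A}{1+A}\Big)^2=4\gamma(1-\gamma)\qquad(\delta\to0),
$$

which proves (b). ∎
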